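# Spurious Local Minima in $\mathcal H_\infty$ Output Feedback Control: Open Sets of Plants, Every Policy Order, and a Generic Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended convex lifting certifies that non-degenerate stationary policies in $\mathcal H_\infty$ output feedback control are globally optimal. Its authors suspected that degenerate policies contribute no spurious local minima either. We show that this fails for continuous-time proper policies, and that neither a generic plant nor a larger policy repairs it. For every $m\ge2$, there is an open set of plants with $2m$ states, $m$ inputs and one measurement on which the cost has a spurious local minimum at every policy order $q\ge 2m$. The ratio to the optimal cost can be made arbitrarily large, and subgradient flow stops at this cost from an open set of initial policies. These minima are sustained by policy states that are observable but uncontrollable.

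We then show that fully decoupled states behave differently. Consider any controllable and observable system whose input matrix has full column rank or whose output matrix has full row rank. For almost every choice of positive definite weights, a stabilizing policy is globally optimal if and only if it is a local minimum after one decoupled stable state is appended. This criterion needs no assumption on the order, minimality or non-degeneracy of the policy.

## 1 Introduction

Direct policy search optimizes a control cost over the parameters of a feedback law. The problem is nonconvex, yet local optimality often implies global optimality. This holds for the linear quadratic regulator [6] and for state feedback $\mathcal H_\infty$ control [7]. Zheng, Pai and Tang [1, 2] explain such results through extended convex lifting (ECL), which carries the epigraph of the cost, together with a Lyapunov variable, into a convex set.

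For output feedback, ECL applies to *non-degenerate* policies. These are the full-order policies whose cost is certified by a positive definite Lyapunov matrix with an invertible off-diagonal block. In [1, Remark 3.3], the authors suspect that many control problems have no spurious local minima even among the remaining policies. Zheng and Tang [4] recently confirmed this for linear quadratic Gaussian (LQG) control. This paper studies the question for $\mathcal H_\infty$ control.

### 1.1 Degeneracy, Genericity and Policy Order

A single counterexample would leave two natural hopes intact. Spurious minima might occur only for exceptional plants, or they might disappear once the policy has enough states. Genericity and extra rank together give a benign landscape in low-rank semidefinite programming [15].

Our first result rules out both remedies, even in combination. The second gives a local test that certifies global optimality.

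1. **Spurious minima at every order (Theorem 3.1).** For every $m\ge2$ and $M>1$, there is an open set of plants with $n=2m$ states, $m$ inputs and one measurement with the following property. At every order $q\ge n$, the cost over proper policies has a local minimum whose value exceeds $M$ times the infimum. The open set does not depend on $q$. Subgradient flow stops at this value from an open set of initial policies.

2. **One decoupled state suffices (Theorem 4.1).** Fix a controllable and observable system of any size, with linearly independent actuators or linearly independent sensors. For almost every choice of positive definite weights, appending one decoupled stable state to a suboptimal policy never produces a local minimum.

In LQG control, any local minimum with an uncontrollable *or* unobservable state is globally optimal [4, Theorem 3.1]. In $\mathcal H_\infty$ control, the two theorems show that either property alone can be insufficient, while a decoupled state, which has both, is generically sufficient.

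### 1.2 Our Techniques

Theorem 3.1 starts from a first-order policy whose closed-loop gain is *flat*, meaning that it is the same at all frequencies. We arrange that flatness survives every small perturbation of the plant. Since all frequencies are active, a Lagrange multiplier is a density on the whole frequency axis. We find one that annihilates an infinite-dimensional space of policy variations, and we place arbitrarily many additional states so that their first-order effects lie in this space.

For Theorem 4.1, we show that generic weights make the multiplier of the bounded real inequality unique. If a decoupled state gives no descent, the multiplier obeys an inequality between two orthogonal subspaces. Uniqueness and a dimension count turn this inequality into the existence of a contraction with a suitable invariant subspace. That contraction certifies optimality against policies of all orders.

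### 1.3 Related Work

**Landscapes of output feedback control.** Nonsmooth local methods for $\mathcal H_\infty$ synthesis are well established [9, 10]. Global optimality of non-degenerate Clarke stationary points is proved in [1, 2, 3]. Soleymani and Jaillet [5] give a quantitative version on compact sets of non-degenerate certificates. Strict sublevel sets at full order have at most two path components [8]. Augmenting a lower-order stationary policy preserves stationarity [2, Theorem 5.3], but this does not decide local minimality.

The closest work is [4]. Testing optimality with a decoupled state comes from its Corollary 3.1 and Theorem 3.3, which treat the smooth LQG cost through its Hessian. For a flat $\mathcal H_\infty$ loop, the frequency-domain multiplier need not be unique even for generic plants, so a different argument is required.

**Approximation theory and semidefinite programming.** Flat error curves are a classical feature of complex Chebyshev approximation [11]. Our reference plant is an instance of the robust stabilization problem studied by Glover [12]. Adding a state is analogous to increasing the rank of a Burer–Monteiro factorization [14, 15]. Generic uniqueness of multipliers and the associated dimension counts are familiar from [16, 17]. The contraction in Section 4 is built by Parrott's completion argument [13].

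### 1.4 Paper Outline

Section 2 fixes the problem and presents a motivating example. Section 3 constructs the spurious minima. Section 4 proves the optimality criterion, and Section 5 concludes. Two technical proofs appear in Appendix A.

**Notations.** We write $j=\sqrt{-1}$, and $X^{\mathsf T}$ and $X^*$ for the transpose and conjugate transpose. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm. A *stable* transfer function is real rational and proper, with all poles in the open left half-plane. Frequencies range over $\mathbb R\cup\{\infty\}$. The orthogonal projection onto a subspace $\mathcal Y$ is $\Pi_{\mathcal Y}$, and $\partial$ denotes the Clarke subdifferential.

## 2 Problem Setup and a Motivating Example

### 2.1 Output Feedback Policy Optimization

We use the model of [1, Section 4.3]:
$$
\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,\qquad z=\begin{bmatrix}Q^{1/2}x\\R^{1/2}u\end{bmatrix}.
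$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $d=(w,v)$ is the disturbance.

**Assumption 1.** The pair $(A,B)$ is controllable, $(C,A)$ is observable, and $Q,R,W,V$ are positive definite.

A proper policy of order $q$ has a state $\xi\in\mathbb R^q$ and is given by
$$
\begin{bmatrix}u\\\dot\xi\end{bmatrix}=\mathsf K\begin{bmatrix}y\\\xi\end{bmatrix},\qquad
\mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\B_{\mathsf K}&A_{\mathsf K}\end{bmatrix}.
$$
Let $(A_{\rm cl},B_{\rm cl},C_{\rm cl},D_{\rm cl})$ be the closed loop from $d$ to $z$, with state $\chi=(x,\xi)$ and transfer function $T$. Let $\mathcal C_q$ be the open set of policies for which $A_{\rm cl}$ is Hurwitz. Define
$$
J_q(\mathsf K)=\|T\|_\infty\quad(\mathsf K\in\mathcal C_q),\qquad J^\star=\inf_{q\ge0}\ \inf_{\mathcal C_q}J_q .
$$
Classically, $\inf_{\mathcal C_q}J_q=J^\star$ for all $q\ge n$ [18]. A local minimum of $J_q$ is *spurious* if its value exceeds $\inf_{\mathcal C_q}J_q$.

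For $\lambda>0$, we write $\mathsf K\oplus(-\lambda)$ for the policy with one more state $\dot\xi_0=-\lambda\xi_0$, connected to nothing. It has the same cost as $\mathsf K$.

**Fact 2.1.** Replacing $(A,B,C,Q,R,W,V)$ by $(A^{\mathsf T},C^{\mathsf T},B^{\mathsf T},W,V,Q,R)$ and $\mathsf K$ by $\mathsf K^{\mathsf T}$ transposes $T$. It therefore preserves the landscape and exchanges $m$ with $p$.

### 2.2 A Flat Closed Loop

**Example 2.1.** Temporarily allow $Q=W=0$, and take $R=I$ and $V=1$. With one measurement, the cost of a policy with transfer function $K$ is $\|K/(1-GK)\|_\infty$, where $G=C(sI-A)^{-1}B$. Let
$$
a(s)=(s-1)(s-2)(s-3)(s-4),\qquad \bar a(s)=a(-s),
$$
$$
G=\frac{(a-\bar a)\,[\,1\ \ 1\,]+L(2s-3)\,[\,1\ \ {-s}\,]}{a},\qquad K_0=\frac1{s+1}\begin{bmatrix}s\\1\end{bmatrix}.
$$
The closed loop is $K_0a/\bar a$, whose gain is $1$ at every frequency. The policy makes no use of the term multiplied by $L$. A policy that does use it achieves cost $O(1/L)$ as $L\to\infty$.

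Nevertheless, $K_0$ is hard to improve locally. Consider the functional
$$
f\longmapsto 2f(1)+27f(2)-28f(3)+14f(4).
$$
On stable functions, it integrates $\operatorname{Re}f(j\omega)$ against the density
$$
\frac1\pi\left(\frac2{1+\omega^2}+\frac{54}{4+\omega^2}-\frac{84}{9+\omega^2}+\frac{56}{16+\omega^2}\right).
$$
This density is positive, because convexity gives $\frac{84}{9+\omega^2}\le\frac{49}{4+\omega^2}+\frac{35}{16+\omega^2}$.

A variation $K_0\varphi$, with $\varphi$ any stable scalar function, changes the gain by $\operatorname{Re}(\varphi a/\bar a)$ to first order. The remaining variations of a first-order policy change it, to leading order in $L$, by the real parts of
$$
\frac{L(2s-3)s^l}{(s+1)\bar a},\qquad l=0,1,2 .
$$
The functional vanishes on all these functions. So if such a variation lowers the gain at one frequency, it raises the gain at another. The next section makes this exact and removes the restriction $Q=W=0$. $\square$

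## 3 Spurious Local Minima at Every Order

### 3.1 Neither Genericity nor Extra States Suffice

**Theorem 3.1.** *Let $m\ge2$, $n=2m$, $p=1$ and $M>1$. There is a nonempty open set $\mathcal U$ of data $(A,B,C,Q,R,W,V)$, all satisfying Assumption 1, with the following property.*

*For each plant in $\mathcal U$ there are a number $\gamma>0$ and a first-order transfer function $K_\circ$. Let $\mathcal M_q\subset\mathcal C_q$ be the set of stabilizing realizations of $K_\circ$ of order $q$. For every $q\ge1$, there are $\mathsf K_q\in\mathcal M_q$ and $\kappa_q>0$ such that:*

1. *$J_q=\gamma$ on $\mathcal M_q$, and for all $\mathsf K$ near $\mathsf K_q$,*
$$
J_q(\mathsf K)\ge\gamma+\kappa_q\operatorname{dist}(\mathsf K,\mathcal M_q).\tag{1}
$$
2. *If $q\ge n$, then $\inf_{\mathcal C_q}J_q<\gamma/M$.*
3. *Every solution of $\dot{\mathsf K}\in-\partial J_q(\mathsf K)$ that starts sufficiently near $\mathsf K_q$ reaches $\mathcal M_q$ in finite time and is constant afterwards.*

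*The same holds with the numbers of inputs and measurements exchanged.*

In particular, for every plant in $\mathcal U$ and every $q\ge n$, subgradient flow fails with positive probability when the initial policy has a positive density on $\mathcal C_q$. The constant $\kappa_q$ and the size of the basin depend on the plant and on $q$.

### 3.2 Proof of Theorem 3.1

The proof has five steps. We build a reference plant, find its multiplier, and show that both survive perturbation. We then add states to the policy and finally treat the flow. The last sentence of the theorem follows from Fact 2.1.

**Step 1: A reference plant.** Take $Q=W=0$, $R=I$ and $V=1$. For $\epsilon\in(0,1)$, put
$$
a(s)=\prod_{i=1}^n(s-i),\qquad \bar a(s)=a(-s),\qquad r(s)=s-1-\epsilon,
$$
$$
f(s)=[\,1,\ -s,\ s^3,\ s^5,\ \dots,\ s^{2m-3}\,],\qquad K_0(s)=\frac{(s,1,0,\dots,0)^{\mathsf T}}{s+1}.
$$
For $m=2$ this means $f=[1,-s]$. Note that $fK_0=0$, and that $\deg(a-\bar a)<n$ because $n$ is even.

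Choose an observable pair $(C,A)$ with characteristic polynomial $a$. There are unique matrices $B_0,B_1$ with
$$
C(sI-A)^{-1}B_0=\frac{a-\bar a}{a}[1,1,0,\dots,0],\qquad C(sI-A)^{-1}B_1=\frac{rf}{a}.
$$
Set $B=B_0+LB_1$. Then $1-GK_0=\bar a/a$. The closed-loop characteristic polynomial under $K_0$ is $(s+1)\bar a$, which is Hurwitz. The gain $\|K_0\|\,|a/\bar a|$ equals $1$ at every frequency.

Since $r$ and $a$ are coprime, $(A,B_1)$ is controllable, and so is $(A,B)$ for large $L$. Take a stabilizing policy of order $n$ for $(A,B_1,C)$ and divide its output by $L$. For large $L$ it stabilizes $(A,B,C)$, with cost $O(1/L)$. We take $L$ large enough that this cost is below $1/(2M)$.

**Step 2: A positive multiplier.** Parameterize first-order transfer functions as $D+\rho/(s+\beta)$, with $D,\rho\in\mathbb R^m$ and $\rho\ne0$. Their tangent space $\mathcal T$ has dimension $n+1$. It is spanned by the constant vectors, the constant vectors divided by $s+\beta$, and $\rho/(s+\beta)^2$.

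For $0\le l\le n-2$, choose a polynomial vector $N_l$ of degree at most one with $fN_l=s^l$. Put $\Delta_l=N_l/(s+\beta)$. At $K_0$, where $\beta=1$, a basis of $\mathcal T$ is
$$
K_0,\quad K_0/(s+\beta),\quad\Delta_0,\ \dots,\ \Delta_{n-2}.\tag{2}
$$
Independence follows by multiplying a linear relation by $f$.

Differentiate the gain $\|K\|/|1-GK|$ at $K_0$ in a direction $\Delta$. The result is $\operatorname{Re}(H\Delta)(j\omega)$, where
$$
H(s)=K_0(-s)^{\mathsf T}+\frac a{\bar a}\,G(s).
$$
Consequently,
$$
HK_0=\frac a{\bar a},\qquad \frac1LH\Delta_l\longrightarrow\frac{rs^l}{(s+1)\bar a}\quad(L\to\infty),\tag{3}
$$
with uniform convergence on the imaginary axis.

For large $L$, the map
$$
\mathcal T\ni\Delta\longmapsto\operatorname{Re}(H\Delta)\quad\text{is injective.}\tag{4}
$$
It suffices to check independence of the limiting real parts in (3). A stable function with zero real part on the axis is zero. A linear relation would therefore give $ap_1+rp_2=0$ for polynomials with $\deg p_1\le1$ and $\deg p_2\le n-2$. Comparing degrees gives $p_1=p_2=0$.

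Let $\pi_i(\omega)=\frac1\pi\frac{i}{i^2+\omega^2}$ be the Poisson kernel at the point $i\in\{1,\dots,n\}$. Thus $\int F(j\omega)\pi_i(\omega)\,d\omega=F(i)$ whenever $F$ is bounded and analytic in the right half-plane. Consider the $(n-1)\times n$ matrix with entries
$$
\frac1L\int\operatorname{Re}(H\Delta_l)\,\pi_i\,d\omega .\tag{5}
$$
By (3), these entries tend to $r(i)i^l/((i+1)\bar a(i))$. The limit is a Vandermonde matrix with rescaled columns, so it has full row rank. Since $\sum_i i^l/a'(i)=0$ for $l\le n-2$, its kernel is spanned by
$$
\tau_i^0=\frac{(i+1)\bar a(i)}{r(i)a'(i)} .
$$

As $\epsilon\downarrow0$, we have $\tau_1^0\to+\infty$, while the other entries stay bounded. Fix $\epsilon$ so that $\tau_1^0>n\sum_{i\ge2}|\tau_i^0|$. Because $\pi_i\le n\pi_1$, the density $\sum_i\tau_i\pi_i$ is positive for every $\tau$ near $\tau^0$.

Now fix $L$ so large that Step 1 and (4) hold, and that (5) has full row rank with such a $\tau$ in its kernel. The resulting density annihilates each $\operatorname{Re}(H\Delta_l)$. It also annihilates $\operatorname{Re}(HK_0\varphi)$ for every stable $\varphi$, since $a(i)=0$. By (2), it annihilates $\operatorname{Re}(H\Delta)$ for all $\Delta\in\mathcal T$.

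**Step 3: Perturbing the plant.** Let $\theta$ collect $A,B,C$ and the four square roots of the weights. We allow these square roots to be arbitrary symmetric matrices, so that $\theta$ ranges over a full neighborhood of the reference value $\theta_0$.

*Flatness persists.* For a first-order policy and a number $\gamma$, consider
$$
\det(sI-A_{\rm cl})\det(-sI-A_{\rm cl})\det\!\big(\gamma^2I-T(-s)^{\mathsf T}T(s)\big).\tag{6}
$$
The last matrix has a realization whose state matrix is block triangular, with diagonal blocks $A_{\rm cl}$ and $-A_{\rm cl}^{\mathsf T}$. Hence (6) is a polynomial of degree at most $2(n+1)$, and it is even. Its $n+2$ coefficients are smooth functions of $\theta$ and of the $n+2$ unknowns $(D,\rho,\beta,\gamma)$.

At $\theta_0$, the matrix $T$ has only one nonzero column. So (6) vanishes at $(K_0,\gamma=1)$, and its derivative in a direction $(\Delta,\delta\gamma)$, evaluated at $s=j\omega$, is
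$$
2\,|(s+1)\bar a|^2\,\big(\delta\gamma-\operatorname{Re}(H\Delta)\big).
$$
Suppose this vanishes. Integrating $\delta\gamma=\operatorname{Re}(H\Delta)$ against the density of Step 2 gives $\delta\gamma=0$, and then (4) gives $\Delta=0$.

The implicit function theorem now provides a first-order $K_\theta$ and a number $\gamma(\theta)$, smooth in $\theta$, for which (6) vanishes identically. Near $\theta_0$, all singular values of $T(j\omega)$ except the largest are uniformly small. Thus the largest is simple and equals $\gamma(\theta)$ at every frequency.

*The first variation.* Let $T_{zu}$ be the closed-loop map to $z$ from a signal added to $u$, and let $T_{yd}$ be the closed-loop map from $d$ to $y$. A small stable change $\Delta$ of the policy changes $T$ by $T_{zu}\Delta T_{yd}+O(\|\Delta\|_\infty^2)$.

Let $\Pi(s)$ be the adjugate of $\gamma^2I-T(-s)^{\mathsf T}T(s)$, divided by its trace. On the imaginary axis, it is the projector onto the top right singular vector of $T$. Put
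$$
H_\theta=\gamma^{-1}T_{yd}\,\Pi\,T(-s)^{\mathsf T}T_{zu}.
$$
Testing the perturbed closed loop on the top singular vectors gives
$$
\text{cost of }(K_\theta+\Delta)\ \ge\ \gamma+\max_\omega\operatorname{Re}(H_\theta\Delta)(j\omega)-O(\|\Delta\|_\infty^2).\tag{7}
$$
The function $H_\theta$ is real rational, with no pole on the imaginary axis or at infinity, and $H_{\theta_0}=H$. It is jointly smooth in $\theta$ and in the point $\vartheta=(1-s)/(1+s)$ of the unit circle.

*The multiplier persists.* Put $g_\theta=H_\theta K_\theta$. By (3), $g_\theta\bar a/a\to1$ in $C^1$ on the circle as $\theta\to\theta_0$. Hence
$$
\log(g_\theta\bar a/a)=\sum_{k\in\mathbb Z}c_k\vartheta^k,\qquad c_k\in\mathbb R,\qquad\sum_k|c_k|\to0 .
$$
Set $F_0=\sum_{k<0}c_k(\vartheta^k+\vartheta^{-k})$. This function is real on the circle and uniformly small. Moreover,
$$
e^{-F_0}g_\theta=\frac a{\bar a}\,e^{F_+},\tag{8}
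$$
where $F_+$ is bounded and analytic in the right half-plane.

In (5), replace $H$ by $H_\theta$, $\beta$ by its perturbed value, and $\pi_i$ by $e^{-F_0}\pi_i$. The matrix changes only slightly. It therefore has a kernel vector $\tau(\theta)$ for which
$$
\varpi=e^{-F_0}\sum_i\tau_i(\theta)\pi_i
$$
is positive. The basis (2), with $K_\theta$ in place of $K_0$, and the injectivity (4) also persist. Using (8) and $a(i)=0$, we obtain
$$
\int\operatorname{Re}\big(H_\theta(\Delta+K_\theta\varphi)\big)\,\varpi\,d\omega=0
\quad\text{for all }\Delta\in\mathcal T\text{ and all stable scalar }\varphi.\tag{9}
$$

Choose an open neighborhood of $\theta_0$ on which all of this holds. Shrink it so that $\beta>0$, $\gamma>1/2$, the system stays controllable and observable, and the order-$n$ policy of Step 1 still has cost below $1/(2M)$. Let $\mathcal U$ correspond to its part where all four square roots are positive definite. This set is nonempty and open, and it was chosen without reference to $q$.

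Padding that order-$n$ policy with decoupled stable states proves statement 2.

**Step 4: Adding hidden states.** Fix a plant in $\mathcal U$ and drop the subscript $\theta$. Write $K_\circ=K_\theta=D+\rho/(s+\beta)$.

Choose distinct positive numbers $\lambda_1,\dots,\lambda_{q-1}$, different from $\beta$, such that $H$ has no pole at $\pm\lambda_k$ and $g(-\lambda_k)\ne0$. Only finitely many values are excluded. Put $o_k=K_\circ(-\lambda_k)$, and define $\mathsf K_q$ by
$$
A_{\mathsf K}=-\operatorname{diag}(\beta,\lambda_1,\dots,\lambda_{q-1}),\qquad B_{\mathsf K}=(1,0,\dots,0)^{\mathsf T},
$$
$$
C_{\mathsf K}=[\rho,\ o_1,\ \dots,\ o_{q-1}],\qquad D_{\mathsf K}=D .
$$
The extra states are stable and uncontrollable, so $\mathsf K_q\in\mathcal M_q$.

Consider the variations
$$
\Delta=\Delta_{\mathcal T}+\sum_k\frac{b_ko_k}{s+\lambda_k},\qquad\Delta_{\mathcal T}\in\mathcal T,\quad b_k\in\mathbb R.\tag{10}
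$$
The choice of $o_k$ gives
$$
\frac{o_k}{s+\lambda_k}=\frac{K_\circ(s)}{s+\lambda_k}+\frac{\rho}{(\beta-\lambda_k)(s+\beta)} .
$$
By (9), $\operatorname{Re}(H\Delta)$ has mean zero against the positive density $\varpi$.

Suppose $\operatorname{Re}(H\Delta)$ vanishes identically. Then $H(s)\Delta(s)+H(-s)\Delta(-s)=0$ as a rational function. Its residue at $-\lambda_k$ is $b_kg(-\lambda_k)$, so every $b_k$ is zero. Then (4) gives $\Delta_{\mathcal T}=0$.

Thus every nonzero variation (10) raises the gain at some frequency. Let $\delta\in\mathbb R^{n+q}$ list the variations of $(D,\rho,\beta)$ and the numbers $b_k$, and let $\Delta_\delta$ be the corresponding function (10). Compactness of the unit sphere gives $\kappa>0$ with
$$
\max_\omega\operatorname{Re}(H\Delta_\delta)\ge\kappa\|\delta\|.\tag{11}
$$

Now let $\mathsf K$ be any policy near $\mathsf K_q$. The eigenvalues of $A_{\mathsf K}$ are real and simple. A similarity transformation near the identity, depending smoothly on $\mathsf K$, makes $A_{\mathsf K}$ diagonal and the first entry of $B_{\mathsf K}$ equal to one. The transfer function becomes
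$$
D'+\frac{\rho'}{s+\beta'}+\sum_k\frac{b_ko_k'}{s+\lambda_k'} .
$$
Put $\delta=(D'-D,\rho'-\rho,\beta'-\beta,b)$. In the $\mathcal H_\infty$ norm, this function equals
$$
K_\circ+\Delta_\delta+O\big(\|\delta\|\,\|\mathsf K-\mathsf K_q\|\big).
$$
The factor $\|\delta\|$ appears because the changes in $o_k$ and $\lambda_k$ are multiplied by $b_k$.

By (7) and (11), $J_q(\mathsf K)\ge\gamma+\frac\kappa2\|\delta\|$ near $\mathsf K_q$. Setting $\delta$ to zero and undoing the similarity gives a point of $\mathcal M_q$ within $O(\|\delta\|)$ of $\mathsf K$. This proves statement 1.

**Step 5: Subgradient flow.** We use the standard argument for sharp, weakly convex functions; see, for example, [19]. The cost is a norm composed with a smooth map. Hence there is $c>0$ such that, near $\mathsf K_q$,
$$
J_q(\mathsf K')\ge J_q(\mathsf K)+\langle\mathsf G,\mathsf K'-\mathsf K\rangle-c\|\mathsf K'-\mathsf K\|^2
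\quad\text{for all }\mathsf G\in\partial J_q(\mathsf K).\tag{12}
$$
Take $\mathsf K'$ to be a nearest point of $\mathcal M_q$ and use (1). In a smaller neighborhood, this gives $\|\mathsf G\|\ge\kappa_q/2$ whenever $\mathsf K\notin\mathcal M_q$.

Along a solution, applying (12) forward and backward in time gives $\frac d{dt}J_q=-\|\dot{\mathsf K}\|^2$ almost everywhere. Let $\Gamma=J_q(\mathsf K(0))-\gamma$. While the solution stays in the neighborhood and outside $\mathcal M_q$, its length is at most $2\Gamma/\kappa_q$ and its duration is at most $4\Gamma/\kappa_q^2$.

A solution starting close enough to $\mathsf K_q$ therefore reaches $\mathcal M_q$ before it can leave. Its cost cannot decrease further, so it then stays constant. $\blacksquare$

## 4 One Decoupled State Certifies Global Optimality

The hidden states in Step 4 have nonzero output directions $o_k$. A small perturbation can switch these states on, but can barely turn their directions. A decoupled state has no preassigned direction. We now show that, for generic weights, one such state is enough to escape.

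### 4.1 A Necessary and Sufficient Local Test

**Theorem 4.1.** *Let $(A,B)$ be controllable and $(C,A)$ observable. Suppose $B$ has full column rank or $C$ has full row rank. For all positive definite $(Q,R,W,V)$ outside a set of Lebesgue measure zero, the following hold for every $q\ge0$ and every $\mathsf K\in\mathcal C_q$.*

1. *Suppose $J_q(\mathsf K)>J^\star$. For all but finitely many $\lambda>0$, there is $c>0$ such that, for all small $\epsilon>0$, some policy within distance $\epsilon$ of $\mathsf K\oplus(-\lambda)$ has cost at most $J_q(\mathsf K)-c\epsilon^2$.*
2. *For every $\lambda>0$, the policy $\mathsf K\oplus(-\lambda)$ is a local minimum of $J_{q+1}$ if and only if $J_q(\mathsf K)=J^\star$.*

**Remark 4.1 (Escaping the minima of Section 3).** Only the weights need to be generic, and these are chosen by the designer. For such weights and $q\ge2$, setting one column $o_k$ of $\mathsf K_q$ to zero destroys its local minimality. This changes neither the order nor the transfer function. $\square$

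### 4.2 Linear Matrix Inequalities and Their Multipliers

For $e=(\chi,d,\zeta)$, write $\dot\chi=A_{\rm cl}\chi+B_{\rm cl}d$ and $z=C_{\rm cl}\chi+D_{\rm cl}d$. These are linear functions of $e$. Define a symmetric matrix $N$ by
$$
e^{\mathsf T}Ne=2\chi^{\mathsf T}P\dot\chi+2\zeta^{\mathsf T}z-\gamma\|d\|^2-\gamma\|\zeta\|^2 .\tag{13}
$$
We use two parts of the bounded real lemma [1, Lemma 4.2].

- If $P\succ0$ and $N\prec0$, then $A_{\rm cl}$ is Hurwitz and $\|T\|_\infty<\gamma$.
- If $A_{\rm cl}$ is Hurwitz, $(A_{\rm cl},B_{\rm cl})$ is controllable, $\gamma>0$ and $\|T\|_\infty\le\gamma$, then $N\preceq0$ for some symmetric $P$.

Let $\mathsf K$ be stabilizing and *minimal*, that is, controllable and observable. Let $\gamma$ be its cost. Under Assumption 1, the eigenvector tests show that the closed loop is controllable and observable. In particular $\gamma>0$, and some $P$ satisfies $N\preceq0$. This implies
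$$
A_{\rm cl}^{\mathsf T}P+PA_{\rm cl}+\gamma^{-1}C_{\rm cl}^{\mathsf T}C_{\rm cl}\preceq0,
$$
so $P\succ0$. We call such a $P$ a *certificate* of $\mathsf K$.

Split $\zeta=(\zeta_1,\zeta_2)$ in the same way as $z$, and set
$$
\begin{bmatrix}\psi\\\eta\end{bmatrix}=P\chi,\qquad\nu=V^{1/2}v,\qquad\mu=R^{1/2}\zeta_2,\qquad
\mathbf y=\begin{bmatrix}Cx+\nu\\\xi\end{bmatrix},\qquad\mathbf h=\begin{bmatrix}B^{\mathsf T}\psi+\mu\\\eta\end{bmatrix}.
$$
Then
$$
e^{\mathsf T}Ne=2\psi^{\mathsf T}(Ax+W^{1/2}w)+2\zeta_1^{\mathsf T}Q^{1/2}x+2\mathbf h^{\mathsf T}\mathsf K\mathbf y-\gamma\|d\|^2-\gamma\|\zeta\|^2 .\tag{14}
$$
The variation $\delta N$ of $N$ under $(\delta P,\delta\mathsf K)$ is the form $2\chi^{\mathsf T}\delta P\dot\chi+2\mathbf h^{\mathsf T}\delta\mathsf K\,\mathbf y$.

We apply the same notation column by column to a matrix $E$ in place of $e$. Then $\chi,\dot\chi,\mathbf y,\mathbf h$ and the other signals are matrices with the same number of columns.

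**Definition 4.1.** A *multiplier* of $(\mathsf K,P)$ is a matrix $E$ such that
$$
NE=0,\qquad\chi\dot\chi^{\mathsf T}+\dot\chi\chi^{\mathsf T}=0,\qquad\mathbf h\mathbf y^{\mathsf T}=0,\qquad\|d\|^2+\|\zeta\|^2=1.\tag{15}
$$
The multiplier is *unique* if all multipliers have the same $EE^{\mathsf T}$.

The two middle equations say that $\operatorname{tr}(E^{\mathsf T}\delta N\,E)=0$ for all variations. Any nonzero solution of the first three equations can be normalized. Indeed, $d=0$ would force $\chi=0$ by Lyapunov's equation, and then $\zeta=0$.

The equation $NE=0$ reads
$$
-P\dot\chi=A_{\rm cl}^{\mathsf T}P\chi+C_{\rm cl}^{\mathsf T}\zeta,\qquad
\gamma d=B_{\rm cl}^{\mathsf T}P\chi+D_{\rm cl}^{\mathsf T}\zeta,\qquad\gamma\zeta=z.\tag{16}
$$
In components, its last two equations are
$$
\gamma w=W^{1/2}\psi,\quad\gamma\zeta_1=Q^{1/2}x,\quad
\gamma\nu=V[D_{\mathsf K}^{\mathsf T}\ \ B_{\mathsf K}^{\mathsf T}]\mathbf h,\quad
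\gamma\mu=R[D_{\mathsf K}\ \ C_{\mathsf K}]\mathbf y.\tag{17}
$$
In particular, $E$ is a fixed linear function of $(\chi,\nu)$.

**Lemma 4.1 (Generic uniqueness).** *Suppose $B$ has full column rank. For almost all positive definite weights, every minimal stabilizing policy, with any certificate, has either no multiplier or a unique one.*

The proof is in Appendix A.1. Since (15) depends only on $EE^{\mathsf T}$, we now take $E$ to have full column rank $\ell$. We regard its rows as vectors in $\mathbb R^\ell$.

Let $\mathcal Y_0$ and $\mathcal H_0$ be the row spaces of $\mathbf y$ and $\mathbf h$. They are orthogonal by (15). For $\lambda>0$ and $t\in\mathbb R^{n+q}$, put
$$
m_\pm(t,\lambda)=t^{\mathsf T}(\lambda\chi\pm\dot\chi).
$$
Again by (15),
$$
\|m_+\|^2=\|m_-\|^2=\lambda^2\|t^{\mathsf T}\chi\|^2+\|t^{\mathsf T}\dot\chi\|^2 .\tag{18}
$$
For fixed $\lambda$, the rule $m_+\mapsto m_-$ therefore defines an isometry $U_0:\mathcal X_+\to\mathcal X_-$ between two subspaces of $\mathbb R^\ell$.

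The effect of a decoupled state is governed by the following inequality for orthogonal subspaces $\mathcal Y,\mathcal H$:
$$
\|\Pi_{\mathcal Y}m_+(t,\lambda)\|^2+\|\Pi_{\mathcal H}m_-(t,\lambda)\|^2\le\|m_+(t,\lambda)\|^2\quad\text{for all }t.\tag{19}
$$

**Lemma 4.2 (Descent).** *Fix $\lambda>0$. Suppose that $(\mathsf K,P)$ has no multiplier, or that it has a unique multiplier and (19) fails for $(\mathcal Y_0,\mathcal H_0)$. Then there is $c>0$ such that, for small $\epsilon>0$, some stabilizing policy within $O(\epsilon)$ of $\mathsf K\oplus(-\lambda)$ has cost at most $\gamma-c\epsilon^2$.*

The proof is in Appendix A.2. The next lemma gives the certificate in the opposite direction.

**Lemma 4.3 (Global optimality).** *Let $E$ be a multiplier and $\lambda>0$. Suppose $U_0$ extends to a contraction $U$ on $\mathbb R^\ell$ with an invariant subspace that contains $\mathcal Y_0$ and is orthogonal to $\mathcal H_0$. Then $\gamma=J^\star$.*

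*Proof.* Let $U$ act on row vectors by right multiplication. Expand a stable $F$ as $\sum_{k\ge0}F_k\vartheta^k$, where $\vartheta=(\lambda-s)/(\lambda+s)$, and define
$$
F[U]X=\sum_kF_kXU^k .
$$
This assignment is multiplicative, and the adjoint of $F[U]$ is $F^{\mathsf T}[U^{\mathsf T}]$. Von Neumann's inequality for matrix-valued functions [20] states that $\|F[U]X\|\le\|F\|_\infty\|X\|$.

The relation $m_+U=m_-$ says that $\dot\chi(I+U)=\lambda\chi(I-U)$. The matrix $\lambda(1-\vartheta)I-(1+\vartheta)A_{\rm cl}$ is invertible for $|\vartheta|\le1$. Hence
$$
\chi=\big((sI-A_{\rm cl})^{-1}B_{\rm cl}\big)[U]\,d .
$$
Since the contraction $U$ preserves the norm of $m_+$, we also have $m_-U^{\mathsf T}=m_+$. The same computation, with the first equation of (16), gives
$$
P\chi=\big((sI-A_{\rm cl}^{\mathsf T})^{-1}C_{\rm cl}^{\mathsf T}\big)[U^{\mathsf T}]\,\zeta .
$$

Let $T_2$ be the closed-loop map to $z$ from a signal added to $(u,\dot\xi)$, and let $T_3$ be the closed-loop map from $d$ to $\mathbf y$. The last two displays and (16) yield
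$$
T[U]d=\gamma\zeta,\qquad T[U]^*\zeta=\gamma d,\qquad T_3[U]d=\mathbf y,\qquad T_2[U]^*\zeta=\mathbf h .
$$
The first two equations imply $\|d\|=\|\zeta\|>0$.

Let $K'$ be the transfer function of any stabilizing policy, with closed loop $T'$. We can implement it around the present stable loop by adding $(K'y,-\xi)-\mathsf K\mathbf y$ to $(u,\dot\xi)$. This outer feedback is internally stabilizing, so $T'=T+T_2\Phi T_3$ for a stable Youla parameter $\Phi$.

By invariance, the rows of $\Phi[U]\mathbf y$ are orthogonal to $\mathcal H_0$. Therefore
$$
\|T'\|_\infty\|\zeta\|^2\ge\langle\zeta,T'[U]d\rangle=\gamma\|\zeta\|^2+\langle\mathbf h,\Phi[U]\mathbf y\rangle=\gamma\|\zeta\|^2 .\qquad\blacksquare
$$

### 4.3 Proof of Theorem 4.1

The following lemma connects the absence of descent with the certificate.

**Lemma 4.4.** *Suppose the multiplier is unique and (19) holds for $(\mathcal Y_0,\mathcal H_0)$ at every $\lambda$ in a nonempty open interval $\mathcal I\subset(0,\infty)$. Then $\gamma=J^\star$.*

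*Proof.* We enlarge the two subspaces, count dimensions, and construct the contraction required by Lemma 4.3.

**Step 1: Enlarging the subspaces.** Consider all orthogonal pairs $\mathcal Y\supseteq\mathcal Y_0$, $\mathcal H\supseteq\mathcal H_0$ that satisfy (19) throughout $\mathcal I$. Choose one of largest total dimension, and fix $\lambda\in\mathcal I$. We claim that
$$
U_0(\mathcal Y\cap\mathcal X_+)\subseteq\mathcal Y,\qquad U_0^{-1}(\mathcal H\cap\mathcal X_-)\subseteq\mathcal H.\tag{20}
$$

Rewrite (19) as $\|\Pi_{\mathcal H}m_-\|\le\operatorname{dist}(m_+,\mathcal Y)$. Suppose $m_+(t_1,\lambda)\in\mathcal Y$. Then $m_+(t_1,\lambda)$ and $m_-(t_1,\lambda)$ are both orthogonal to $\mathcal H$. So are $f=t_1^{\mathsf T}\chi$ and $t_1^{\mathsf T}\dot\chi$.

For $\lambda'\in\mathcal I\setminus\{\lambda\}$, the vector $m_+(t_1,\lambda')$ equals $(\lambda'-\lambda)f$ modulo $\mathcal Y$. Hence, for every $t$,
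$$
\operatorname{dist}\big(m_+(t,\lambda'),\mathcal Y+\mathbb Rf\big)
=\min_{\tau\in\mathbb R}\operatorname{dist}\big(m_+(t+\tau t_1,\lambda'),\mathcal Y\big)
\ge\|\Pi_{\mathcal H}m_-(t,\lambda')\|.
$$
By continuity, the inequality between the outer terms also holds at $\lambda'=\lambda$. Thus $(\mathcal Y+\mathbb Rf,\mathcal H)$ is one of the pairs considered, and maximality gives $f\in\mathcal Y$. It follows that $m_-(t_1,\lambda)=2\lambda f-m_+(t_1,\lambda)\in\mathcal Y$.

This proves the first inclusion in (20). The second follows by exchanging $\mathcal Y$ with $\mathcal H$ and $\dot\chi$ with $-\dot\chi$.

**Step 2: Counting dimensions.** Put $a=\dim\mathcal Y$, $b=\dim\mathcal H$ and $k=\ell-\dim\mathcal X_+$. By (17), the rows of $\chi$ together with $\mathcal Y$ span $\mathbb R^\ell$, and the same is true with $\mathcal H$. By (18), $\operatorname{rank}\chi\le\ell-k$. Therefore $a,b\ge k$.

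Consider symmetric bilinear forms $S$ on $\mathbb R^\ell$ such that

- (i) $S(\mathcal Y,\mathcal H)=0$;
- (ii) $S(U_0f,U_0f')=S(f,f')$ for all $f,f'\in\mathcal X_+$.

For such an $S$ and small $\tau$, the matrix $E(I+\tau S)^{1/2}$ satisfies the first three equations of (15). Uniqueness forces $S$ to be a multiple of the identity.

Condition (i) consists of $ab$ linear equations, and (ii) of $(\ell-k)(\ell-k+1)/2$. Some of the latter are redundant. The subspaces $\mathcal Y\cap\mathcal X_+$ and $U_0^{-1}(\mathcal H\cap\mathcal X_-)$ of $\mathcal X_+$ have dimensions at least $a-k$ and $b-k$. By (20), they are orthogonal, and (i) implies (ii) when $f$ lies in the first and $f'$ in the second.

We may therefore omit $(a-k)(b-k)$ equations. Since the solution space has dimension one,
$$
1\ \ge\ \frac{\ell(\ell+1)}2-ab-\frac{(\ell-k)(\ell-k+1)}2+(a-k)(b-k)
\ =\ k(\ell-a-b)+\frac{k(k+1)}2 .
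$$
Thus either $k=0$ or $\mathcal Y\oplus\mathcal H=\mathbb R^\ell$.

**Step 3: Constructing the contraction.** If $k=0$, then $U_0$ is defined everywhere, and it preserves $\mathcal Y$ by (20).

Otherwise $\mathcal H=\mathcal Y^\perp$, and (19) says that $\|\Pi_{\mathcal H}U_0f\|\le\|\Pi_{\mathcal H}f\|$ on $\mathcal X_+$. So there is a contraction $F$ on $\mathcal H$ with $\Pi_{\mathcal H}U_0f=F\Pi_{\mathcal H}f$. Put
$$
\Theta=\Pi_{\mathcal Y}+(I-F^*F)^{1/2}\Pi_{\mathcal H}.
$$
For $f\in\mathcal X_+$, we have $\|\Theta f\|^2=\|f\|^2-\|F\Pi_{\mathcal H}f\|^2=\|\Pi_{\mathcal Y}U_0f\|^2$. Hence some contraction $F':\mathbb R^\ell\to\mathcal Y$ satisfies $F'\Theta f=\Pi_{\mathcal Y}U_0f$ on $\mathcal X_+$. The operator $U=F\Pi_{\mathcal H}+F'\Theta$ is a contraction, extends $U_0$, and preserves $\mathcal Y$.

In both cases Lemma 4.3 applies. $\blacksquare$

*Proof of Theorem 4.1.* By Fact 2.1, we may assume that $B$ has full column rank. Take weights as in Lemma 4.1, and suppose $J_q(\mathsf K)>J^\star$.

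First let $\mathsf K$ be minimal, and choose a certificate. If there is no multiplier, Lemma 4.2 applies for every $\lambda$. Otherwise the multiplier is unique. The set of $\lambda>0$ at which (19) holds for $(\mathcal Y_0,\mathcal H_0)$ is semialgebraic. By Lemma 4.4 it contains no interval, so it is finite. Lemma 4.2 applies at every other $\lambda$, and rescaling $\epsilon$ gives statement 1.

For a general $\mathsf K$, pass to Kalman form. Apply the perturbation just found to the minimal part and the new state, and leave the other blocks unchanged. The uncontrollable and unobservable parts remain hidden and stable, so the same decrease is obtained.

For statement 2, note that the cost of $\mathsf K\oplus(-\lambda)$ does not depend on $\lambda$. Every $\lambda>0$ is a limit of values covered by statement 1. So a suboptimal $\mathsf K$ never gives a local minimum. The converse is immediate. $\blacksquare$

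### 4.4 Hidden States Are Necessary in Theorem 3.1

The same certificate shows that the spurious minima of Theorem 3.1 could not have been minimal.

**Proposition 4.1.** *Under Assumption 1, suppose $\min\{m,p\}=1$ and $q\ge n$. Every minimal policy that is a local minimum of $J_q$ is globally optimal.*

*Proof.* By Fact 2.1, take $p=1$. Choose a certificate. A multiplier exists, since otherwise the first paragraph of Appendix A.2 gives descent within $\mathcal C_q$.

Suppose the rows of $\xi$ are independent. The equation $\eta\xi^{\mathsf T}=0$ reads $P_{21}x\xi^{\mathsf T}=-P_{22}\xi\xi^{\mathsf T}$, so $\operatorname{rank}P_{21}=q$. Then $q=n$ and the policy is non-degenerate. Non-degenerate Clarke stationary policies are globally optimal by [1, Corollary 4.3].

Otherwise, the left kernel $\mathcal N$ of $\xi$ is nonzero. Fix $\lambda>0$. We claim that the rows of $\lambda\xi+\dot\xi$ span $\mathcal Y_0$. They lie in $\mathcal Y_0$, whose dimension is at most $\operatorname{rank}\xi+1$. By (18), the left kernel of $\lambda\xi+\dot\xi$ is contained in $\mathcal N$. If the containment is strict, the claim follows.

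If the kernels are equal, then $t^{\mathsf T}(A_{\mathsf K}\xi+B_{\mathsf K}y)=0$ for all $t\in\mathcal N$, where $y=Cx+\nu$. Were $t^{\mathsf T}B_{\mathsf K}=0$ throughout $\mathcal N$, this space would be invariant under $A_{\mathsf K}^{\mathsf T}$, contradicting controllability. So $y$ lies in the row space of $\xi$, and the claim follows again.

Thus $U_0$ maps $\mathcal Y_0$ onto the row space of $\lambda\xi-\dot\xi$, which lies in $\mathcal Y_0$. Extend $U_0$ by zero on $\mathcal X_+^\perp$ and apply Lemma 4.3. $\blacksquare$

## 5 Conclusion

The non-degeneracy hypothesis in the ECL guarantee for $\mathcal H_\infty$ output feedback cannot be dropped, even for local minima. On open sets of plants, proper policies of every order $q\ge n$ can be trapped far from the optimum. Under a rank condition on $B$ or $C$, and for almost every choice of weights, one decoupled state restores the equivalence of local and global optimality.

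Two questions remain. Our open sets have one measurement or one input, and we do not know whether such sets exist when $m=p\ge2$. Also, Theorem 4.1 gives no uniform bound on the descent constant, which an iteration bound for policy search would require.

## Appendix A: Technical Proofs for Section 4

### A.1 Proof of Lemma 4.1

We use three standard facts about semialgebraic sets [21]. A semialgebraic set of positive measure has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset.

There are countably many orders, so it suffices to fix one. The weights for which the lemma fails at that order form a semialgebraic set. Suppose it has positive measure. On some open set of weights, we can then choose $\mathsf K$, $P$, $\gamma$ and multipliers $E_1,E_2$ as $C^1$ functions, with $E_1E_1^{\mathsf T}\ne E_2E_2^{\mathsf T}$. We derive a contradiction in three steps. A prime denotes the difference between the values of a quantity for $E_1$ and $E_2$.

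**Step 1: Differentiating the cost.** Differentiate $\operatorname{tr}(E^{\mathsf T}NE)=0$ with respect to the weights, for either multiplier. By (15), the variations of $E$, $P$ and $\mathsf K$ contribute nothing. Using (14) and (17), we obtain
$$
\gamma\,\delta\gamma=\operatorname{t r}(\delta W\,\psi\psi^{\mathsf T})+\operatorname{tr}(\delta Q\,xx^{\mathsf T})
+\gamma^2\operatorname{tr}(V^{-1}\delta V\,V^{-1}\nu\nu^{\mathsf T})+\gamma^2\operatorname{tr}(R^{-1}\delta R\,R^{-1}\mu\mu^{\mathsf T}).
$$
The left side is the same for both multipliers. Hence
$$
(xx^{\mathsf T})'=0,\qquad(\psi\psi^{\mathsf T})'=0,\qquad(\nu\nu^{\mathsf T})'=0,\qquad(\mu\mu^{\mathsf T})'=0.\tag{21}
$$

**Step 2: Recovering $\chi\chi^{\mathsf T}$.** For a static policy, this step is contained in (21). Otherwise, let $\hat x$ be the projection of the rows of $x$ onto the row space of $\xi$, and put $\Sigma=\hat x\hat x^{\mathsf T}$.

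The equation $\eta\xi^{\mathsf T}=0$ gives $\xi=-P_{22}^{-1}P_{21}\hat x$. With $S=P_{11}-P_{12}P_{22}^{-1}P_{21}$, we then have $\psi=P_{11}(x-\hat x)+S\hat x$. Therefore
$$
\psi\psi^{\mathsf T}=P_{11}(xx^{\mathsf T}-\Sigma)P_{11}+S\Sigma S .
$$
By (21), $\Sigma'=F\Sigma'F^{\mathsf T}$, where $F=P_{11}^{-1}S$.

Since $0\prec S\preceq P_{11}$, the matrix $F$ is diagonalizable with eigenvalues in $(0,1]$. Its powers converge to a projector onto $\ker(I-F)=\ker P_{21}$. Iterating the equation gives $P_{21}\Sigma'=0$. Now
$$
\xi x^{\mathsf T}=-P_{22}^{-1}P_{21}\Sigma,\qquad\xi\xi^{\mathsf T}=P_{22}^{-1}P_{21}\Sigma P_{12}P_{22}^{-1},
$$
so $(\chi\chi^{\mathsf T})'=0$.

**Step 3: Recovering $\nu\chi^{\mathsf T}$.** By (17), the rows of $\nu$ lie in the row space of $\mathbf h$, so $\nu\xi^{\mathsf T}=0$. Put $\Upsilon=(\nu x^{\mathsf T})'$ and $\Omega=BD_{\mathsf K}\Upsilon$. By Step 2, $(\dot xx^{\mathsf T})'=\Omega$. By (15), this matrix is skew-symmetric.

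The rows of $\mu$ lie in the row space of $\mathbf y$, so $\mu\psi^{\mathsf T}B=-\mu\mu^{\mathsf T}$. Together with (17) and (21), this gives
$$
0=\gamma(\mu\psi^{\mathsf T})'B=RD_{\mathsf K}\Upsilon P_{11}B .
$$
It follows that $\Omega P_{11}\Omega^{\mathsf T}=-\Omega P_{11}\Omega=0$, so $\Omega=0$. Since $B$ has full column rank, $D_{\mathsf K}\Upsilon=0$. Using (17) twice more,
$$
\gamma(\mu x^{\mathsf T})'=RD_{\mathsf K}\Upsilon=0,\qquad\gamma\Upsilon=VD_{\mathsf K}^{\mathsf T}(\mu x^{\mathsf T})'=0 .
$$
The Gram matrix of $(\chi,\nu)$ is therefore the same for both multipliers. It determines $EE^{\mathsf T}$, which is the required contradiction. $\blacksquare$

### A.2 Proof of Lemma 4.2

We first record a theorem of alternatives. Let $M$ be symmetric, and suppose $\operatorname{tr}(E^{\mathsf T}ME)<0$ for every multiplier. Then $M+\delta N$ is negative definite on $\ker N$ for some $(\delta P,\delta\mathsf K)$. Otherwise, separation from the negative definite cone would give a nonzero $Z=EE^{\mathsf T}$ with range in $\ker N$, with $\operatorname{tr}(Z\,\delta N)=0$ for all variations, and with $\operatorname{tr}(ZM)\ge0$. This contradicts the hypothesis. Since $N\preceq0$, there is then $c>0$ such that
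$$
N+\epsilon^2(M+\delta N)\preceq-4c\epsilon^2I\quad\text{for small }\epsilon.\tag{22}
$$
If there is no multiplier, take $M=0$. The strict bounded real lemma shows that $\mathsf K+\epsilon^2\delta\mathsf K$ already has cost below $\gamma-c\epsilon^2$.

Now suppose the multiplier is unique and (19) fails at $t$. Choose vectors $b,o$ such that, for this multiplier,
$$
b^{\mathsf T}\mathbf y=\Pi_{\mathcal Y_0}m_+,\qquad o^{\mathsf T}\mathbf h=-\Pi_{\mathcal H_0}m_- .
$$
Define a linear form and a quadratic form in $e$ by
$$
l(e)=o^{\mathsf T}\mathbf h+b^{\mathsf T}\mathbf y-t^{\mathsf T}(\lambda\chi+\dot\chi),\qquad
e^{\mathsf T}Me=\frac{l(e)^2}{2\lambda}+2(o^{\mathsf T}\mathbf h)(t^{\mathsf T}\chi).
$$
Using $\mathcal Y_0\perp\mathcal H_0$ and $2\lambda t^{\mathsf T}\chi=m_++m_-$, we find
$$
2\lambda\operatorname{tr}(E^{\mathsf T}ME)=\|m_+\|^2-\|\Pi_{\mathcal Y_0}m_+\|^2-\|\Pi_{\mathcal H_0}m_-\|^2<0 .
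$$
Choose $(\delta P,\delta\mathsf K)$ satisfying (22), and consider the policy
$$
\begin{bmatrix}u\\\dot\xi\end{bmatrix}=(\mathsf K+\epsilon^2\delta\mathsf K)\mathbf y+\epsilon\,o\,\xi_0,\qquad
\dot\xi_0=-\lambda\xi_0+\epsilon\,b^{\mathsf T}\mathbf y .
$$
It lies within $O(\epsilon)$ of $\mathsf K\oplus(-\lambda)$. Use the positive definite storage function
$$
\chi^{\mathsf T}(P+\epsilon^2\delta P)\chi+\sigma^2,\qquad\sigma=\xi_0-\epsilon t^{\mathsf T}\chi .
$$
The form (13) for the new closed loop expands as
$$
e^{\mathsf T}(N+\epsilon^2\delta N)e+2\epsilon^2(o^{\mathsf T}\mathbf h)(t^{\mathsf T}\chi)+2\epsilon\sigma\,l(e)-2\lambda\sigma^2+O(\epsilon^3\|e\|^2+\epsilon^2\sigma^2).
$$
With $\tilde\sigma=\sigma-\epsilon\,l(e)/(2\lambda)$, this equals
$$
e^{\mathsf T}\big(N+\epsilon^2(M+\delta N)\big)e-2\lambda\tilde\sigma^2+O(\epsilon^3\|e\|^2+\epsilon^2\tilde\sigma^2).
$$
By (22), it is at most $-2c\epsilon^2\|e\|^2-\lambda\tilde\sigma^2$ for small $\epsilon$. It therefore remains negative definite when $\gamma$ is lowered by $c\epsilon^2$. The strict bounded real lemma completes the proof. $\blacksquare$
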